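# A Data-Rate Theorem for String Stability Under Set-Point Supervision: Application in Linear Models of Automated Irrigation Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much communication a supervisor needs to stop upstream amplification in a long irrigation channel. The pools follow the linear integrator-delay model and have fixed stabilizing local controllers. The total off-take below each gate is bounded, and the supervisor acts only through set points.

For non-identical pools with uniformly bounded data, and set points that may change at every sample, a sharp threshold on the bit rate of the set points is proved. Above it, levels, flows and set points can be bounded independently of the number of pools, for any fixed latency. Below it, no supervisor can do this, even if it knows all future off-takes. For identical pools with pool-to-pool transfer function $T$, the threshold is the mean of $\log_2^+|T|$ over frequency. For identical pools the paper also finds the optimal growth factor per pool under joint limits on bit rate and hold period. When both limits are strictly on the favorable side of their thresholds, it finds the exact exponential cost of latency.

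**Keywords-** String stability, data-rate theorem, supervisory control, irrigation channels.

## I. Introduction

### A. Motivation and Background

In an automated irrigation channel, each gate regulates the level of the pool that it feeds. The water it draws disturbs the next pool upstream. Under PI control this disturbance is amplified from pool to pool, so transients can grow exponentially with the length of the channel although every pool is stable [1], [2]. This is a form of string instability. One remedy keeps the installed controllers and adds a supervisor that moves their set points [3].

In [4], Farhadi and Khodabandehlou implemented such a supervisor by Distributed Model Predictive Control (DMPC), using the two-level communication architecture of [5]. Their simulations on four pools show that the attenuation depends on the communication overhead. They asked how this overhead can be computed and minimized for a given system.

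Behind this lies a question that does not depend on the optimization method: how many bits must be sent, how often, and how quickly, to keep a long channel within bounds? The classical data-rate theorem [6], [7] does not answer it. Its threshold is a sum over unstable eigenvalues, and the channel has none.

### B. Paper Contributions

The following results are proved for the linear model of Section II, in the worst case over off-takes with bounded load.

- **Bit rate.** For any sequence of pools with uniformly bounded data, bounded amplification has a sharp threshold $H$ in bits per pool per sample, provided set points may change at every sample (Theorem 4.2). For a smaller class of off-takes, every rate above $H$ is attained by a two-level scheme in which cluster heads communicate only with adjacent heads (Proposition 4.4).
- **Update period.** For identical pools and set points held for $S$ samples, the optimal growth factor per pool is the larger of two explicit numbers. One depends only on the rate and the other only on $S$ (Theorem 5.1). Hence neither resource can replace the other.
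- **Latency.** For identical pools, with rate and period strictly inside their thresholds, a latency of $\ell$ samples costs a factor $\rho_*^{-\ell}2^{o(\ell)}$ for an explicit $\rho_*$ (Theorem 5.3).

Impossibility results for string stability are given in [8] for linear controllers with limited communication range, and in [9] for homogeneous nonlinear controllers. They concern the structure of the controller and give no bit-rate threshold. For irrigation channels, [10] and [11] design the gate controllers themselves, whereas here these are fixed, as in [3], [4].

Measuring rate by counting control sequences is the idea of invariance entropy [12], which was extended to fixed finite networks in [13]. The rate-cost trade-offs of [14] concern a fixed plant with stochastic disturbances. In comparison, the threshold found here is created by the length of a stable cascade. To our knowledge, no such threshold has been established before.

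Several ingredients are classical. For identical pools, $H$ is a two-variable logarithmic Mahler measure, which is known as an entropy in ergodic theory [15]. The quantizer uses noise shaping, and the rate formula has the reverse water-filling form of source coding [16]. The period condition is a spatial form of pathological sampling [17], and its sufficiency is proved by the Banach algebra approach of [18].

### C. Notations

A signal $x[k]$, $k\ge0$, is identified with the series $\sum_kx[k]\zeta^k$, so $\zeta$ is the unit delay. For a signal or an array of signals, $\|\cdot\|$ is the supremum of the absolute values of the entries, and $\|\cdot\|_1$ is their sum. The mean of $\varphi$ over the unit circle is $\langle\varphi\rangle$. Logarithms have base 2, and $\log^+\doteq\max(\log,0)$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on the number of pools.

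### D. Paper Organization

Section II gives the model. Section III develops a three-step supervisory method. Section IV proves the data-rate theorem, and Section V treats period and latency and gives examples. Section VI concludes.

## II. Automated Irrigation Channel With Communication Constraints

The pools are numbered $i=0,\dots,n-1$ from the downstream end, and terms with index $-1$ are omitted. Pool $i$ has level $y_i$, set point $u_i$, inflow $z_i$, off-take $d_i$ and transport delay $\tau_i$. These signals are deviations from an equilibrium, at which the channel starts. Levels and set points are scaled by the pool area. The model is the discrete-time, volume-conserving form of the one in [2], [4]:

$$y_i[k+1]=y_i[k]+z_i[k-\tau_i]-z_{i-1}[k]-d_i[k],\qquad a_iz_i=b_i(u_i-y_i).\tag{1}$$

The real polynomials $a_i(\zeta)$ and $b_i(\zeta)$, with $a_i(0)=1$, describe the local controller. Define

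$$N_i\doteq\zeta b_i,\qquad D_i\doteq(1-\zeta)a_i+\zeta^{\tau_i+1}b_i,\qquad T_i\doteq N_i/D_i .$$

Eliminating $y_i$ gives

$$\zeta z_i=T_i\big(\zeta z_{i-1}+\zeta d_i+(1-\zeta)u_i\big).\tag{2}$$

The following assumption holds throughout.

**Assumption 2.1:** There are constants $r$ and $K$ such that, for every $i$, the polynomials $a_i$ and $\zeta^{\tau_i}b_i$ have degree less than $r$, $D_i$ has no zero in $|\zeta|\le1$, and $\|a_i\|_1,\|b_i\|_1,\|1/D_i\|_1\le K$.

Any finite collection of stable pool designs satisfies it. Note that $D_i(0)=1$ and $N_i(0)=0$. Also, $\beta_i\doteq D_i(1)=N_i(1)$ satisfies $|\beta_i|\ge1/K$.

**Definition 2.2:** (Supervisor) Fix any notice time $k_0\ge0$. An off-take $d$ is *admissible* if it vanishes before $k_0$ and the loads $q_i\doteq d_0+\dots+d_i$ satisfy $\|q_i\|\le1$. A *supervisor* is any map from admissible off-takes to set-point trajectories. Its *amplification* $M$ is the supremum of $\max(\|y\|,\|z\|,\|u\|)$ over admissible off-takes.

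A supervisor may be nonlinear and centralized, and may use the whole future of $d$. A constant unit off-take shows that always $M\ge1$.

**Definition 2.3:** (Rate, Period and Latency) Let $W(L)$ be the number of distinct words $(u[0],\dots,u[L-1])$ that a supervisor can produce. Its *rate* is

$$R\doteq\limsup_{L\to\infty}\frac{\log W(L)}{nL}.$$

It has *period* $S$ if $u$ is constant on each interval $jS\le k<(j+1)S$. It has *latency* $\ell\ge1$ if $u[k]$ depends only on the off-takes up to time $k-\ell$.

**Remark 2.4:** Every deterministic feedback scheme defines a supervisor. If the applied set points are determined by the transmitted messages, the scheme needs at least $nR$ bits per sample in the worst case. This covers the DMPC of [4] whenever the decision makers apply the values they broadcast. The rate does not count sensor traffic or the signals inside the local loops.

Three known facts will be used.

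- **(F1)** [19] If $G$ is a ratio of polynomials of degree at most $p$, with no pole in $|\zeta|\le1$, then $\|G\|_1\le(2p+1)\max_{|\zeta|=1}|G|$.
- **(F2)** (Avram-Parter theorem [20]) Let $\Theta_L$ be the $L\times L$ Toeplitz matrix of such a $G$. For continuous $\varphi$, the average of $\varphi$ over the singular values of $\Theta_L$ tends to $\langle\varphi(|G|)\rangle$.
- **(F3)** (Gelfand-Wiener theorem [21, Ch. 11]) If polynomials $P_1,P_2$ in $(\zeta,w)$ have no common zero with $|\zeta|,|w|\le1$, then $AP_1+BP_2=1$ for some power series $A,B$ with absolutely summable coefficients.

## III. Three-Step Supervisory Method

Put $\xi_i\doteq(u_i-y_i)/a_i$, so that $z_i=b_i\xi_i$ and $y_i=u_i-a_i\xi_i$. Then (1) becomes

$$D_i\xi_i=N_{i-1}\xi_{i-1}+\zeta d_i+(1-\zeta)u_i .$$

Bounded set points cannot change a steady flow. We therefore separate the load from $\xi_i$ by defining $x_i$ through

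$$\xi_i=\zeta q_i/\beta_i+(1-\zeta)x_i .\tag{3}$$

Substituting $d_i=q_i-q_{i-1}$ and dividing by $1-\zeta$ gives

$$(\mathcal Px)_i\doteq D_ix_i-N_{i-1}x_{i-1}=u_i+f_i,\tag{4}$$

where

$$f_i\doteq\zeta\,\frac{1-D_i/\beta_i}{1-\zeta}\,q_i-\zeta\,\frac{1-N_{i-1}/\beta_{i-1}}{1-\zeta}\,q_{i-1}.$$

Both fractions are polynomials. Hence $f$ depends causally on $d$, and $\|f\|\le C$. By (3),

$$\|y_i\|+\|z_i\|\le C(1+\|x_i\|+\|u_i\|).\tag{5}$$

It therefore suffices to bound $x$ and $u$. The operator $\mathcal P$ has a causal inverse, because $D_i(0)=1$ and $N_i(0)=0$.

The method replaces $f$ successively by a quantized signal, a delayed signal and a held signal. Each replacement changes $x$ by a bounded amount. The proofs use only $D_i(0)=1$, $N_i(0)=0$, the degree bound, and the bounds on $\|D_i\|_1$, $\|N_i\|_1$ and $\|1/D_i\|_1$.

### A. Quantization

Partition the pools, from downstream to upstream, into neighborhoods $\mathcal N_1,\dots,\mathcal N_\nu$ of at most $m$ consecutive pools. The most downstream pool $l_e$ of $\mathcal N_e$ is its *head*, and the most upstream pool is its *top*. Define

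$$T_{\mathcal N}\doteq\prod_{i\in\mathcal N}T_i,\qquad E(\mathcal N)\doteq\langle\log^+|T_{\mathcal N}|\rangle .$$

**Proposition 3.1:** (Quantization) On arrays with $\|f\|\le\phi$ there is a causal map $f\mapsto\hat f$ such that

$$f=\mathcal Px^{(1)}+\hat f,\qquad\|x^{(1)}\|,\|\hat f\|\le C^m\phi ,$$

where $C$ depends only on $r$ and $K$. The array $\hat f$ vanishes except at the heads, and $\hat f_{l_e}[k]$ lies in a fixed set of at most $12rm\,2^{E(\mathcal N_e)}$ numbers.

*Proof:* For any $\hat f$ supported on the heads, put $x^{(1)}=\mathcal P^{-1}(f-\hat f)$ and $s_i=N_ix^{(1)}_i$. Then

$$x_i^{(1)}=D_i^{-1}(s_{i-1}+f_i-\hat f_i),\qquad s_i=T_i(s_{i-1}+f_i-\hat f_i).\tag{6}$$

Let $\sigma_e\doteq s_{l_e-1}$ be the signal entering $\mathcal N_e$, with $\sigma_1=0$. By (6),

$$\sigma_{e+1}=T_{\mathcal N_e}(\sigma_e-\hat f_{l_e})+g_e,\qquad\|g_e\|\le\Delta\doteq mK^{2m}\phi,\tag{7}$$

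where $g_e$ is the contribution of the $f_i$ with $i\in\mathcal N_e$.

Let $\bar N$ and $\bar D$ be the products of the $N_i$ and of the $D_i$ over $\mathcal N_e$. By spectral factorization there is a real polynomial $F$ of degree at most $rm$, with no zero in $|\zeta|\le1$ and $F(0)>0$, such that $|F|^2=|\bar N|^2+|\bar D|^2$ on the unit circle. The mean value property gives $\langle\log|\bar D|\rangle=0$, and hence

$$\log F(0)=\tfrac12\langle\log(1+|T_{\mathcal N_e}|^2)\rangle .$$

Thus $1\le F(0)\le\sqrt2\,2^{E(\mathcal N_e)}$. By (F1), both $\|\bar D/F\|_1$ and $\|\bar N/F\|_1$ are at most $\kappa\doteq2rm+1$.

Define $\hat f_{l_e}$ and a signal $\epsilon_e$ recursively by

$$\sigma_e-\hat f_{l_e}=(\bar D/F)\,\epsilon_e .\tag{8}$$

At time $k$, the value $\sigma_e[k]$ is determined by the past. The right side of (8) is $\epsilon_e[k]/F(0)$ plus past terms. By rounding, we can choose $\hat f_{l_e}[k]$ to be an integer multiple of $2\Delta/F(0)$ such that $|\epsilon_e[k]|\le\Delta$.

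Now (7) and (8) give $\sigma_{e+1}=(\bar N/F)\epsilon_e+g_e$. Consequently, for every $e$,

$$\|\sigma_e\|\le(\kappa+1)\Delta,\qquad\|\hat f_{l_e}\|\le(2\kappa+1)\Delta .$$

The number of possible values of $\hat f_{l_e}[k]$ is at most $(2\kappa+1)F(0)+1\le12rm\,2^{E(\mathcal N_e)}$. Applying (6) at most $m$ times within each neighborhood bounds $x^{(1)}$. ∎

### B. Delay

**Proposition 3.2:** (Delay) For each $\ell\ge1$, every bounded array $\hat f$ has a linear decomposition

$$\hat f=\mathcal Px^{(2)}+\check f,\qquad\|x^{(2)}\|,\|\check f\|\le C^\ell\|\hat f\|,$$

where $C$ depends only on $r$ and $K$. The value $\check f_i[k]$ depends only on $\hat f_j[t]$ with $i-\ell\le j\le i$ and $t\le k-\ell$. The signal $x^{(2)}_i$ depends only on $\hat f_j$ with $i-\ell<j\le i$.

*Proof:* Let $\delta$ be a unit impulse at pool $j$ and time $t$. The response $G=\mathcal P^{-1}\delta$ starts at time $t$. In each sample it advances by at most one pool and grows by at most a constant factor.

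Let $G^\ell$ equal $G$ before time $t+\ell$ and vanish afterwards. It is supported on pools $j,\dots,j+\ell-1$. By causality, $\delta-\mathcal PG^\ell$ vanishes before time $t+\ell$. It is supported on pools $j,\dots,j+\ell$ and on times before $t+\ell+r$. Both arrays are bounded by $C^\ell$.

Sum these two arrays over $(j,t)$ with weights $\hat f_j[t]$ to obtain $x^{(2)}$ and $\check f$. Each entry receives at most $(\ell+1)(\ell+r)$ terms. ∎

### C. Hold

If $S=1$, the choice $u=-\check f$ completes the method. For $S\ge2$, suppose the pools are identical and drop the index from $N$, $D$ and $T$. Let $\Omega_S$ be the set of $S$th roots of unity other than 1, and define

$$\mathcal A_S\doteq\Omega_S\cup\{\zeta:|\zeta|\le1,\ T(\omega\zeta)=T(\zeta)\text{ for some }\omega\in\Omega_S\},\qquad\Gamma_S\doteq\max_{\zeta\in\mathcal A_S}|T(\zeta)|.\tag{9}$$

Set $\Gamma_1\doteq0$. The first part of $\mathcal A_S$ consists of the frequencies blocked by the hold. The second consists of pairs of waves that sampling cannot distinguish and that have the same pool-to-pool gain.

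**Proposition 3.3:** (Hold) Suppose the pools are identical and $\Gamma_S<1$. There is a causal linear map $\check f\mapsto u$ such that $u$ has period $S$ and

$$\check f+u=\mathcal Px^{(3)},\qquad\|x^{(3)}\|,\|u\|\le C\|\check f\|,$$

where $C$ depends only on $N$, $D$ and $S$.

*Proof:* Identify an array with $\sum x_i[k]\zeta^kw^i$. Terms with $i\ge n$ do not influence the others and are discarded at the end. Then $\mathcal P$ is multiplication by $P\doteq D-wN$. Define the real polynomials

$$h\doteq1+\zeta+\dots+\zeta^{S-1},\qquad Q\doteq\prod_{\omega\in\Omega_S}P(\omega\zeta,w).$$

Suppose $P(\zeta,w)=0$ with $|\zeta|,|w|\le1$. Then $wT(\zeta)=1$, so $|T(\zeta)|\ge1$. Hence $\zeta\ne0$ and $\zeta\notin\mathcal A_S$. It follows that $h(\zeta)\ne0$ and $Q(\zeta,w)\neq0$. By (F3), there are summable series $A,B$ with

$$AP+B\,\zeta^ShQ=1.\tag{10}$$

Taking real parts of their coefficients, we may assume that they are real.

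For $0\le p<S$, put $Y_p\doteq\zeta^pBQ$ and

$$V_p\doteq Y_p+\sum_{\omega\in\Omega_S}Y_p(\omega\zeta,w).$$

This series is real and summable, and contains $\zeta$ only through powers of $\zeta^S$. For $\omega\in\Omega_S$, the polynomial $Q(\omega\zeta,w)$ has $P$ as a factor. So $V_p-Y_p$ is $P$ times a summable series. Together with (10), this gives a summable $X_p$ such that

$$\zeta^p-\zeta^ShV_p=PX_p .$$

Write $\check f=\sum_p\zeta^p\varphi_p(\zeta^S,w)$ and set

$$u=-\zeta^Sh\sum_pV_p\varphi_p,\qquad x^{(3)}=\sum_pX_p\varphi_p .$$

The required identity follows, and the bounds hold because $V_p$ and $X_p$ are summable. The signal $u$ has period $S$ because it is $h$ times a series in $(\zeta^S,w)$. The sample $\check f[jS+p]$ does not affect $u$ before time $(j+1)S$, so the map is causal. ∎

## IV. Minimum Bit Rate Results

We first give two bounds for an arbitrary finite channel. They have the same leading term.

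**Theorem 4.1:** (Rate Bounds) Consider any channel satisfying Assumption 2.1, and any partition into $\nu$ neighborhoods of at most $m$ consecutive pools.

(a) Every supervisor with finite amplification $M$ satisfies

$$nR\ \ge\ \sum_{e}\Big\langle\log^+\frac{|T_{\mathcal N_e}|}{M}\Big\rangle-\nu\log6\ \ge\ \sum_eE(\mathcal N_e)-\nu\log(6M).\tag{11}$$

(b) For every $\ell\ge1$ there is a supervisor with period 1 and latency $\ell$ such that

$$nR\le\sum_eE(\mathcal N_e)+\nu\log(12rm),\qquad M\le C^{m+\ell},$$

where $C$ depends only on $r$ and $K$.

*Proof:* (a) The idea is that one set-point word can serve only a small volume of off-takes.

Consider loads that vanish outside the window $k_0\le k<k_0+L$ and equal a common vector $p_e\in[-1,1]^L$ at all pools of $\mathcal N_e$. These are admissible. The only off-take in $\mathcal N_e$ is $p_e-p_{e-1}$, at its head, where $p_0=0$.

Fix a set-point word of length $k_0+L$. By (2), the inflow of the top pool of $\mathcal N_e$ during the window is

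$$\Theta_ep_e+\psi_e(p_1,\dots,p_{e-1}),$$

where $\Theta_e$ is the $L\times L$ Toeplitz matrix of $T_{\mathcal N_e}$ and $\psi_e$ is affine. The loads for which the supervisor produces this word lie in the polytope on which all these inflows are bounded by $M$.

Fix $p_1,\dots,p_{e-1}$. If two values of $p_e$ satisfy the $e$th constraint, their difference $v$ satisfies

$$v^\top(I+M^{-2}\Theta_e^\top\Theta_e)v\le8L .$$

A ball of radius $\sqrt{8L}$ in $\mathbb R^L$ has volume at most $(16\pi\mathrm e)^{L/2}\le12^L$. Hence the permitted values of $p_e$ occupy a fraction at most

$$6^L\det(I+M^{-2}\Theta_e^\top\Theta_e)^{-1/2}$$

of $[-1,1]^L$. Integrating over $p_\nu,\dots,p_1$ in this order shows that the fraction occupied by the polytope is at most the product of these numbers. The polytopes cover all the loads considered, so

$$W(k_0+L)\ge\prod_e6^{-L}\det(I+M^{-2}\Theta_e^\top\Theta_e)^{1/2}.$$

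By (F2),

$$nR\ge\sum_e\tfrac12\big\langle\log(1+M^{-2}|T_{\mathcal N_e}|^2)\big\rangle-\nu\log6 .$$

This implies the first inequality in (11). The second follows from $M\ge1$.

(b) Apply Propositions 3.1 and 3.2 and take $u=-\check f$. By (4), $x=x^{(1)}+x^{(2)}$, and (5) bounds $M$. The set points up to time $k$ are determined by the symbols $\hat f_{l_e}$ up to time $k-\ell$. This gives both the latency and the rate. ∎

Now consider an infinite sequence of pools. Call a number $R$ *sufficient* if there is $M_0$ such that, for every $n$, the first $n$ pools have a supervisor with rate at most $R$ and amplification at most $M_0$. Partition these pools into neighborhoods of $m$ pools, the last possibly shorter, and put

$$H_m\doteq\limsup_{n\to\infty}\frac1n\sum_eE(\mathcal N_e).$$

**Theorem 4.2:** (Data-Rate Theorem) For every sequence of pools satisfying Assumption 2.1, the limit $H\doteq\lim_mH_m$ exists. Every $R>H$ is sufficient, with period 1 and any prescribed latency. No $R<H$ is sufficient, even with knowledge of all future off-takes. For identical pools,

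$$H=\frac1{2\pi}\int_{-\pi}^{\pi}\log^+|T(\mathrm e^{\mathrm i\theta})|\,d\theta .$$

*Proof:* Let $R>H_m+m^{-1}\log(12rm)$. Theorem 4.1(b) supplies supervisors for all large $n$. For the finitely many other $n$, take $u=0$, which has rate zero and finite amplification. So $R$ is sufficient.

Conversely, by (11) a sufficient $R$ satisfies $R\ge H_m-m^{-1}\log(6M_0)$ for every $m$. Therefore

$$\limsup_mH_m\le\inf\{R:R\text{ is sufficient}\}\le\liminf_mH_m .$$

For identical pools, $E(\mathcal N)=|\mathcal N|\,\langle\log^+|T|\rangle$. ∎

**Remark 4.3:** Suppose the pools are drawn independently from finitely many designs. The law of large numbers and dominated convergence give, almost surely, $H=\langle\max(0,\mathbb E\log|T_i|)\rangle$. Mixing designs can thus lower the threshold.

Mixing finitely many PI designs cannot remove it. For a PI controller with a stable roll-off filter, $a=(1-\zeta)\tilde a$ with $\tilde a(1)>0$. Stability and $D(0)=1$ give $\beta>0$. At $\zeta=\mathrm e^{\mathrm i\theta}$,

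$$\zeta^{-\tau}/T=1-\theta^2\tilde a(1)/\beta+O(\theta^3).$$

So all the designs amplify a common band of low frequencies, and $H>0$.

The quantizer in Theorem 4.1(b) uses data from the whole channel. This is unnecessary when the peak off-takes have a bounded sum.

**Proposition 4.4:** (Two-Level Implementation) Restrict the off-takes to $\sum_i\|d_i\|\le1$. Let all neighborhoods, except possibly the last, have $m>\ell$ pools. Then the bounds of Theorem 4.1(b) are attained by a scheme with the following properties.

- Head $e$ uses only the total off-take of $\mathcal N_e$, the flow leaving $\mathcal N_e$ downstream, and an absolute constant number of bits per sample from head $e-1$.
- The gates of $\mathcal N_e$ use only the symbols of head $e$.
- Every message sent by a head may take $\ell$ samples to arrive.

*Proof:* Put $o_e=\sum_{i\in\mathcal N_e}d_i$ and $J=\zeta^\ell(1+\zeta)/2$. Head $e$ forms a load estimate

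$$\lambda_e=J(\lambda_{e-1}+o_e)+(1-\zeta)^3\eta_e,\qquad\lambda_0=0,\tag{12}$$

choosing $|\eta_e[k]|\le1/2$ so that $\lambda_e[k]$ is an integer. This value can be computed at time $k-\ell$, so it reaches the next head by time $k$.

Unimodality of the binomial coefficients gives

$$\|(1-\zeta)J^j\|_1=2^{1-j}\binom{j}{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}} .$$

Since $\|J\|_1=1$, it follows that $\|(1-\zeta)^3J^j\|_1\le8(\lfloor j/3\rfloor+1)^{-3/2}$, which is summable in $j$. Expanding (12) and using $\sum_e\|o_e\|\le1$ bounds $\|\lambda_e\|$ by an absolute constant. Thus $\lambda_e$ needs a constant number of bits per sample.

Define $\tilde q_i=\lambda_e$ at the top of $\mathcal N_e$, and $\tilde q_i=\lambda_{e-1}+\sum_{j=l_e}^id_j$ at its other pools. Then

$$d_i=\tilde q_i-\tilde q_{i-1}+(1-\zeta)\gamma_i .$$

Here $\gamma_i=0$ except at the top pools, where

$$\gamma_i=\frac{1-J}{1-\zeta}(\lambda_{e-1}+o_e)-(1-\zeta)^2\eta_e .$$

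So $\|\tilde q\|\le C$ and $\|\gamma\|\le C\ell$. Relations (3)-(5) remain valid with $\tilde q$ in place of $q$ and with $\zeta\gamma_i$ added to $f_i$. Apply the construction of Theorem 4.1(b) to this system.

Since $m>\ell$, Proposition 3.2 shows that the set points of $\mathcal N_e$ depend only on $\hat f_{l_e}$. It also shows that $x^{(2)}$ vanishes at the pool $i=l_e-1$. Hence $\sigma_e=N_ix_i$, and (3) gives

$$(1-\zeta)\sigma_e=\zeta z_i-\zeta N_i\lambda_{e-1}/\beta_i .$$

Head $e$ can therefore compute $\sigma_e$ from the flow $z_i$ and the message $\lambda_{e-1}$. This is the only input required by the quantizer (8). ∎

The extra bits per pool vanish as $m\to\infty$. For identical pools, $H$ remains optimal on this smaller class, because the case $\nu=1$ of (11) uses only the off-take at pool 0.

## V. Update Period and Latency Results

In this section the pools are identical.

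### A. Joint Limits on Rate and Period

For $R>0$, define

$$H(\Lambda)\doteq\Big\langle\log^+\frac{|T|}{\Lambda}\Big\rangle,\qquad\Lambda_R\doteq\min\{\Lambda\ge1:H(\Lambda)\le R\},\qquad\Lambda_*\doteq\max(\Lambda_R,\Gamma_S).$$

**Theorem 5.1:** (Optimal Growth Factor) Let the pools be identical, and fix $R>0$ and $S\ge1$.

(a) There is $c>0$ such that, for every $n$, every supervisor with period $S$ and rate at most $R$ has $M\ge c\Lambda_*^n$.

(b) For each $\Lambda>\Lambda_*$ and $\ell\ge1$ there is $C$ such that, for every $n$, some supervisor with period $S$, latency $\ell$ and rate at most $R$ has $M\le C\Lambda^n$. If $\Gamma_S<1$ and $R>H$, this also holds with $\Lambda=1$.

*Proof:* (a) We may assume $M<\infty$. Since $M\ge1$, only the cases $\Lambda_R>1$ and $\Gamma_S>1$ need an argument.

Suppose $\Lambda_R>1$. Then $H(\Lambda_R)=R$, and the part of the unit circle on which $|T|>\Lambda_R$ has normalized measure $\mu>0$. Take $\nu=1$ in (11) and integrate only over this set. This gives

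$$nR\ge nR+\mu(n\log\Lambda_R-\log M)-\log6 ,$$

so $M\ge6^{-1/\mu}\Lambda_R^n$.

Now suppose $\Gamma_S>1$, and choose $\zeta_0\in\mathcal A_S$ with $|T(\zeta_0)|=\Gamma_S$. Note that $\zeta_0\neq0$. Use off-takes at pool 0 only. A set point of period $S$ satisfies $(1-\zeta)u_i=(1-\zeta^S)v_i(\zeta^S)$, where $v_i[j]=u_i[jS]$. By (2), for $|\zeta|<1$,

$$\zeta z_{n-1}(\zeta)=\zeta T(\zeta)^nd_0(\zeta)+\sum_{i<n}T(\zeta)^{n-i}(1-\zeta^S)v_i(\zeta^S).\tag{13}$$

*Case 1: $|\zeta_0|<1$.* Here $T(\omega\zeta_0)=T(\zeta_0)$ for some $\omega\in\Omega_S$. The sum in (13) has the same value at $\zeta_0$ and at $\omega\zeta_0$. Let $d_0$ be a unit impulse at a time $t\ge k_0$ divisible by $S$. Subtracting the two evaluations gives

$$|1-\omega|\,|\zeta_0|^t\,\Gamma_S^n\le\frac{2M}{1-|\zeta_0|}.$$

*Case 2: $|\zeta_0|=1$.* Let $d_0[k]=\zeta_0^{-k}$ for $k\ge k_0$. Apply the supervisor separately to the real and imaginary parts, and combine the two trajectories. The plant is linear, so (13) holds for the resulting complex signals, which are bounded by $2M$.

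Evaluate (13) at $\rho\zeta_0$, multiply by $1-\rho$, and let $\rho\uparrow1$. The left side has modulus at most $2M$. The off-take term tends to $\zeta_0T(\zeta_0)^n$.

If $\zeta_0\in\Omega_S$, then $|(1-\rho^S)v_i(\rho^S)|\le2M$, so the set-point terms tend to zero. Hence

$$2M\ge|T(\zeta_0)|^n.\tag{14}$$

Otherwise $T(\omega\zeta_0)=T(\zeta_0)$ for some $\omega\in\Omega_S$, and we subtract the same expression evaluated at $\rho\omega\zeta_0$. Its off-take term tends to zero. The factors $(1-\rho)(1-\zeta^S)v_i(\zeta^S)$ are bounded and agree at the two points, while $T(\rho\zeta_0)^{n-i}-T(\rho\omega\zeta_0)^{n-i}\to0$. Hence $4M\ge\Gamma_S^n$.

(b) The function $H(\cdot)$ is strictly decreasing while it is positive. So in both cases of the statement, $\Lambda\ge1$, $\Lambda>\Gamma_S$ and $H(\Lambda)<R$.

Divide $x_i$, $u_i$ and $f_i$ by $\Lambda^i$. Equation (4) keeps its form with $N/\Lambda$ in place of $N$, and its disturbance remains bounded. For the scaled system, $E(\mathcal N)=|\mathcal N|H(\Lambda)$, and the maximum in (9) is $\Gamma_S/\Lambda<1$.

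Choose $m$ with $2m^{-1}\log(12rm)\le R-H(\Lambda)$. For $n<m$, take $u=0$. For $n\ge m$, apply Propositions 3.1, 3.2 and 3.3 in turn, with $\nu=\lceil n/m\rceil\le2n/m$. The resulting set points have period $S$, latency $\ell$ and rate at most $R$. The scaled set points and the scaled state $x^{(1)}+x^{(2)}+x^{(3)}$ are bounded independently of $n$. Undoing the scaling and using (5) gives $M\le C\Lambda^n$. ∎

**Corollary 5.2:** (Growing Period) For identical pools, let the supervisor for $n$ pools have period $S_n\to\infty$ and amplification $M_n$. Whatever the rate,

$$\liminf_nM_n^{1/n}\ge\max_{|\zeta|=1}|T| ,$$

which is the growth factor without supervision.

*Proof:* The argument for (14) applies to every $\zeta_0\in\Omega_{S_n}$, and these points become dense on the unit circle. The choice $u=0$ has every period, so it obeys the same lower bound. For this choice, (F1) applied to the powers of $T$ gives the matching upper bound. ∎

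### B. The Cost of Latency

Define $\rho_*\doteq\min\{|\zeta|:|\zeta|\le1,\ |T(\zeta)|\ge1\}$. Since $T(0)=0$ and $T(1)=1$, we have $0<\rho_*\le1$. Moreover, $\rho_*<1$ whenever $H>0$.

**Theorem 5.3:** (Latency) Let the pools be identical. The constants below depend on neither $n$ nor $\ell$.

(a) If $n\ge\ell$, every supervisor with latency $\ell$ has $M\ge c\rho_*^{-\ell}/\ell$.

(b) Suppose $\Gamma_S<1$, $R>H$ and $0<\rho<\rho_*$. For all $n$ and $\ell$, some supervisor with period $S$, latency $\ell$ and rate at most $R$ has $M\le C\rho^{-\ell}$.

*Proof:* (a) Compare zero off-take with a unit impulse at pool 0 and time $k_0$. The two sets of set points agree before time $k_0+\ell$. By (2), the first $\ell$ coefficients of $T^{i+1}$ are therefore at most $2M$ in modulus for $i<n$. For $i\ge n$ they vanish, because $T(0)=0$.

Let $\zeta_*$ attain $\rho_*$, and put $w=1/T(\zeta_*)$, so that $|w|\le1$. The series

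$$g\doteq\sum_{i\ge0}w^iT^{i+1}=\frac N{D-wN}$$

satisfies $|g[k]|\le2M\ell$ for $k<\ell$. Factor $D-wN=(1-\zeta/\zeta_*)U$, with $U$ a polynomial. For $k\ge r$, the $k$th coefficient of $Ug=N/(1-\zeta/\zeta_*)$ is $N(\zeta_*)\zeta_*^{-k}$, and $N(\zeta_*)\ne0$. For $\ell>r$, taking $k=\ell-1$ gives

$$|N(\zeta_*)|\,\rho_*^{1-\ell}\le2M\ell\,\|U\|_1 .$$

For $\ell\le r$, use $M\ge1$.

(b) The polynomial $P=D-wN$ has no zero with $|\zeta|\le\rho$ and $|w|\le1$. By compactness it has none on a slightly larger bidisc. So the coefficients of $G=1/P$ satisfy $\sum_{i,k}|G_i[k]|\rho^k<\infty$, and the truncation in Proposition 3.2 satisfies $\|G^\ell\|_1\le C\rho^{-\ell}$.

There, $x^{(2)}=G^\ell\hat f$ and $\check f=(1-PG^\ell)\hat f$. The other two steps do not involve $\ell$. The construction of Theorem 5.1(b) with $\Lambda=1$ thus gives the claim. ∎

**Remark 5.4:** These results quantify what a faster architecture gains against unannounced off-takes. Assume $R>H>0$ and $\Gamma_S<1$. A latency proportional to $n$ leaves exponential growth in $n$, whereas a latency of order $\sqrt n$ gives optimal amplification $2^{\Theta(\sqrt n)}$. If the hold period is lengthened without bound to accommodate the overhead, Corollary 5.2 shows that the improvement in the growth factor is lost.

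That loss is caused by the hold and not by infrequent packets. The symbols of Theorem 4.1(b) can be sent in batches of $S$, at the price of $S$ more samples of latency.

### C. Examples

*Deadbeat PI control.* Take $\tau=0$, $a=1-\zeta$ and $b=2-\zeta$. Then $D=1$ and $T=\zeta(2-\zeta)$. Every finite channel settles in finite time, yet the unsupervised growth factor is 3. The threshold is $H=\langle\log|2-\zeta|\rangle=1$ bit per pool per sample. The cost of latency is $1/\rho_*=1+\sqrt2$ per sample.

*Supervision below the Nyquist rate.* Take $\tau=1$, $a=1$ and $b=1/2$. The amplified band is $0<|\theta|<\pi/3$. For distinct nonzero points, $T(\zeta)=T(\zeta')$ requires $\zeta\zeta'=2$, so only $\Omega_S$ matters in (9). With $R>H$, bounded amplification is possible for $S\le5$, although sampling this band at its Nyquist rate would require $S\le3$. It is impossible for $S\ge7$.

*An obstruction inside the disc.* Take $\tau=2$, $a=1$, $b=3/5$ and $S=6$. The pool is stable and $|T|<0.7$ on $\Omega_6$, so every frequency blocked by the hold is attenuated. However, at $\zeta=\rho\,\mathrm e^{\pm\mathrm i\pi/6}$ with $\rho^3=5/(3\sqrt3)<1$, the function $T$ takes the common value $(2\rho^2-5/3)^{-1}>3.5$. Every supervisor with period 6 therefore has $M\ge c\,3.5^n$.

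## VI. Conclusion and Direction for Future Research

For the linear channel model with fixed local controllers, bounded amplification has a sharp threshold on the bit rate of the set points. The threshold was determined for arbitrary sequences of pools with uniformly bounded data, when set points may change at every sample. For identical pools, the optimal growth factor under a limited rate and a hold was also determined, together with the exponential cost of latency strictly inside both thresholds. The lower bounds hold for every supervisory algorithm subject to the stated limits, including DMPC.

The constructions assume an exact model and unsaturated gates. Their constants may be large, and they bound the levels without returning them to nominal values. Whether bounded amplification is possible at $R=H$ or at $\Gamma_S=1$ is not decided here. It also remains to find the exact period condition for non-identical pools, to implement the hold step with local messages only, and to extend the threshold to branching networks.

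## References

[1] Li, Y., Cantoni, M. and Weyer, E. (2005). On water-level error propagation in controlled irrigation channels. *Proceedings of the 44th IEEE Conference on Decision and Control*.

[2] Cantoni, M., Weyer, E., Li, Y., Ooi, S. K., Mareels, I. and Ryan, M. (2007). Control of large-scale irrigation networks. *Proceedings of the IEEE*, 95(1).

[3] Kearney, M. and Cantoni, M. (2012). MPC-based reference management for automated irrigation channels. *Proceedings of the Australian Control Conference*.

[4] Farhadi, A. and Khodabandehlou, A. (2016). Distributed model predictive control with hierarchical architecture for communication: application in automated irrigation channels. *International Journal of Control*, 89.

[5] Stewart, B. T., Rawlings, J. B. and Wright, S. J. (2010). Hierarchical cooperative distributed model predictive control. *Proceedings of the American Control Conference*.

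[6] Tatikonda, S. and Mitter, S. (2004). Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7).

[7] Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2).

[8] Middleton, R. H. and Braslavsky, J. H. (2010). String instability in classes of linear time invariant formation control with limited communication range. *IEEE Transactions on Automatic Control*, 55(7).

[9] Farnam, A. and Sarlette, A. (2018). Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.

[10] Soltanian, L. and Cantoni, M. (2015). Decentralized string-stability analysis for heterogeneous cascades subject to load-matching requirements. *Multidimensional Systems and Signal Processing*, 26.

[11] Heyden, M., Pates, R. and Rantzer, A. (2022). A structured optimal controller for irrigation networks. arXiv:2203.16575.

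[12] Colonius, F. and Kawan, C. (2009). Invariance entropy for control systems. *SIAM Journal on Control and Optimization*, 48(3).

[13] Kawan, C. and Delvenne, J.-C. (2014). Network entropy and data rates required for networked control. arXiv:1409.6037.

[14] Kostina, V. and Hassibi, B. (2019). Rate-cost tradeoffs in control. *IEEE Transactions on Automatic Control*, 64(11).

[15] Lind, D., Schmidt, K. and Ward, T. (1990). Mahler measure and entropy for commuting automorphisms of compact groups. *Inventiones Mathematicae*, 101.

[16] Zamir, R., Kochman, Y. and Erez, U. (2008). Achieving the Gaussian rate-distortion function by prediction. *IEEE Transactions on Information Theory*, 54(7).

[17] Kalman, R. E., Ho, Y. C. and Narendra, K. S. (1963). Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1.

[18] Green, W. L. and Kamen, E. W. (1985). Stabilizability of linear systems over a commutative normed algebra with applications to spatially-distributed and parameter-dependent systems. *SIAM Journal on Control and Optimization*, 23(1).

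[19] Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems and Control Letters*, 9(1).

[20] Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probability Theory and Related Fields*, 79.

[21] Rudin, W. (1991). *Functional Analysis*, second edition. McGraw-Hill.
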